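# Extra-Gradient and Optimistic Gradient Descent Converge in Iterates at Rate $\tilde{\mathcal O}(T^{-\nu/2})$ in All Monotone Hölder Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known last-iterate rates of the extra-gradient (EG) and optimistic gradient descent-ascent (OGDA) methods on monotone variational inequalities (VIs) require a Lipschitz, or locally Lipschitz, operator. We remove this requirement. On every monotone VI with a $\nu$-Hölder operator, $0<\nu\le1$, and over any closed convex domain, the last iterate of both methods converges at rate $T^{-\nu/2}$ up to a logarithmic factor. A single adaptive step size rule achieves this for all $\nu$ simultaneously, without knowing any problem parameter, and it retains the $o(1/\sqrt T)$ rate on Lipschitz problems. For unconstrained EG with the best constant step size, we show that the worst-case last-iterate residual is exactly of order $T^{-\nu/2}(\log T)^{(1-\nu)/2}$. In particular, the residual is no longer monotone when $\nu<1$, and the last iterate is strictly slower than the best one. Our analysis replaces the one-step potential by a maximum principle that compares the trajectory with its own time shifts at all dyadic lags.

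## 1. Introduction

Monotone variational inequalities model convex minimization, convex-concave saddle-point problems and equilibria of monotone games. Their standard solvers are the extra-gradient method [14] and its optimistic variant [18]. In many of these problems the operator is continuous but not locally Lipschitz. Examples are games with $\ell_p$ penalties, $1<p<2$, and routing with latencies of the form $x^\nu$, $\nu<1$. The singularity can lie at the solution itself, for instance when a coordinate or a flow vanishes there.

Two lines of work lead to our question.

- For the *averaged* iterate, smoothness is well understood. On $\nu$-Hölder problems EG has gap $\mathcal O(T^{-(1+\nu)/2})$ [16], and universal step size rules adapt to unknown smoothness [1, 3, 22]. The *best* iterate has residual $\mathcal O(T^{-\nu/2})$ [7].
- For the *last* iterate, the rate is $\Theta(1/\sqrt T)$ on Lipschitz problems [5, 8, 9, 10]. Antonakopoulos, Farina and Cevher [2] improved this to $o(1/\sqrt T)$ on each fixed instance, and obtained it with an adaptive step size. Shen and Kılınç-Karzan [21] extended it to locally Lipschitz operators.

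The discussion of adaptive methods in [2, Appendix A] points out that the earlier guarantees concern averages. This raises the question of whether the last iterate can be universal too. To our knowledge, no last-iterate rate was known for EG or OGDA on general monotone Hölder problems, even with $\nu$ known.

The obstacle is that existing proofs rely on a residual, or a corrected residual, that decreases at each step up to summable errors. Without Lipschitz continuity the errors are much larger. Adding them up gives only $T^{1/2-\nu}$, which is vacuous for $\nu\le1/2$.

**Contributions.** We show that these errors accumulate only logarithmically, which yields the following result:

*In all monotone $\nu$-Hölder VIs, EG and OGDA converge in iterates at rate $\tilde{\mathcal O}(T^{-\nu/2})$, and they need not know $\nu$.*

More precisely:

1. We prove a dimension-free last-iterate bound for both methods in terms of an arbitrary concave modulus of continuity (Theorem 2).
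2. We give an adaptive step size rule that is universal, up to logarithms, for the last iterate and the averaged iterate at once. For $\nu=1$ it recovers the $o(1/\sqrt T)$ rate of [2, 21] (Theorem 3).
3. We prove a lower bound for EG with any constant step size. It matches the exponent, and for the unconstrained residual it also matches the power of the logarithm (Theorem 4).

## 2. Problem Setup and Notation

### 2.1. The Variational Inequality Problem

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$ and normal cone $\mathcal N(x)$. We consider the problem

$$\text{find } x^*\in\mathcal X \text{ with } \langle \mathcal A(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal X. \tag{VI}$$

We assume that a solution $x^*$ exists and that, for all $x,x'\in\mathcal X$:

- *Monotonicity*: $\langle\mathcal A(x)-\mathcal A(x'),x-x'\rangle\ge0$.
- *Modulus of continuity*: $\|\mathcal A(x)-\mathcal A(x')\|\le\omega(\|x-x'\|)$.

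Here $\omega:[0,\infty)\to[0,\infty)$ is concave, non-decreasing and positive on $(0,\infty)$, so that $\omega(s)/s$ is non-increasing. The operator is *$\nu$-Hölder with constant $H$* if one can take $\omega(s)=Hs^\nu$.

The letter $C$ denotes an absolute constant that may change from line to line. A subscript indicates dependence on a parameter. For $T\ge3$ we write

$$\Lambda_T=\sqrt{\log T}\ \text{ if }\mathcal X=\mathbb R^d,\qquad \Lambda_T=\log T\ \text{ otherwise.}$$

### 2.2. Tangent Residual and Restricted Gap Function

For $x\in\mathcal X$ and a non-empty compact set $\mathcal C\subseteq\mathcal X$, let

$$r(x)=\min_{c\in\mathcal N(x)}\|\mathcal A(x)+c\|,\qquad \operatorname{Gap}_{\mathcal C}(x)=\sup_{w\in\mathcal C}\langle\mathcal A(w),x-w\rangle .$$

For $c\in\mathcal N(x)$, monotonicity gives $\langle\mathcal A(w),x-w\rangle\le\langle\mathcal A(x)+c,x-w\rangle$. Hence

$$\operatorname{Gap}_{\mathcal C}(x)\le r(x)\max_{w\in\mathcal C}\|x-w\|. \tag{1}$$

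### 2.3. Overview of the Methods

Starting from $u_1=x_1\in\mathcal X$, both methods compute a leading state $y_t$ and a new base state $x_{t+1}$:

$$y_t=\Pi\big(x_t-\gamma_t\mathcal A(u_t)\big),\qquad x_{t+1}=\Pi\big(x_t-\gamma_t\mathcal A(y_t)\big). \tag{2}$$

EG sets $u_{t+1}=x_{t+1}$, and OGDA sets $u_{t+1}=y_t$. Throughout, $D>0$ is an upper bound on $\|x_1-x^*\|$.

For $\ell>0$, we call iteration $t$ *$\ell$-regular* if

$$\gamma_t\|\mathcal A(a)-\mathcal A(b)\|\le\max\big\{\tfrac14\|a-b\|,\ \ell\big\} \tag{Reg}$$

holds for the three pairs $(a,b)=(x_t,u_t),\ (u_t,y_t),\ (y_t,x_{t+1})$. This is the usual step size condition, waived below the length scale $\ell$. Treating the cases $\|a-b\|\le4\ell$ and $\|a-b\|\ge4\ell$ separately shows that

$$\gamma_t\le \ell/\omega(4\ell)\quad\Longrightarrow\quad\text{(Reg) holds for all }a,b\in\mathcal X. \tag{3}$$

## 3. Last Iterate Rates for EG and OGDA beyond Lipschitz Continuity

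Our upper bounds rest on a substitute for monotonicity of the residual. We state it here for EG. Proposition 7 gives the version for both methods.

**Proposition 1** *Run EG with the constant step size $\gamma=\ell/\omega(4\ell)$. Then, for all $T\ge3$ and $s\le T$,*

$$r(x_T)\le\tfrac32\,r(x_s)+C\,\omega(\ell)\,\Lambda_T .$$

The one-step analysis gives $\sqrt{T-s}$ in place of $\Lambda_T$.

### 3.1. Convergence Rate with Constant Step Sizes

**Theorem 2** *Run EG or OGDA with the constant step size $\gamma=\ell/\omega(4\ell)$. For every $T\ge3$,*

$$\max\{r(x_T),r(y_T)\}\le C\,\omega(\ell)\Big(\frac{D}{\ell\sqrt T}+\Lambda_T\Big).$$

*In particular, the choice $\ell=D/(\Lambda_T\sqrt T)$ gives*

$$\max\{r(x_T),r(y_T)\}\le C\Lambda_T\;\omega\Big(\frac{D}{\Lambda_T\sqrt T}\Big),$$

*which equals $CHD^\nu\Lambda_T^{1-\nu}\,T^{-\nu/2}$ for a $\nu$-Hölder operator. With this choice, $x_T$ and $y_T$ lie within distance $CD$ of $x^*$, so their gaps decay at the same rate by (1).*

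At $\nu=1$ the logarithm disappears, and we recover the bound $\mathcal O(HD/\sqrt T)$ of [5].

### 3.2. Last Iterate with Adaptive Step Sizes

The usual AdaGrad step size has no uniform last-iterate rate, even for the operator $\mathcal A(x)=2x$ (Remark 5). Like the rule of [2], ours avoids this by becoming more sensitive as time passes. Fix any $\gamma_1,\lambda>0$ and $q>1$. If $\mathcal X=\mathbb R^d$, any $q>1/2$ is allowed. Set

$$\ell_t=\frac{\lambda}{\sqrt t\,\log^q(t+2)} .$$

> **(Univ)** At iteration $t$, attempt the step (2), checking (Reg) with $\ell=\ell_t$ for the three pairs in order. If all checks pass, *accept* the step and set $\gamma_{t+1}=\gamma_t$. At the first failure, *reject* it and set $x_{t+1}=u_{t+1}=x_t$ and $\gamma_{t+1}=\gamma_t/2$.

Rejected attempts count as iterations, so there is no inner loop. For EG the checks use only operator values that the method needs anyway. For OGDA they require one additional evaluation per iteration.

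**Theorem 3** *Run EG or OGDA with (Univ), and let $\bar D=D+\lambda+\gamma_1r(x_1)$. Then:*

1. *For every $T\ge3$,*
$$r(x_T)\le C_q\,\frac{\bar D}{\sqrt T}\Big(\frac1{\gamma_1}+\frac{\omega(\ell_T)}{\ell_T}\Big).$$
*On each fixed instance, the ratio of the left side to the right side tends to zero. Both statements also hold for $r(y_T)$ along accepted iterations, and only $\mathcal O(\log T)$ of the first $T$ iterations are rejected.*

2. *It suffices that $\omega$ be a modulus for $\mathcal A$ on the part of $\mathcal X$ within distance $C_q\bar D$ of $x^*$.*

3. *Suppose that $\mathcal A$ is $\nu$-Hölder on bounded sets for some $\nu\in(0,1]$. Then $x_t$ converges to a solution, and*
$$r(x_T)=o\big(T^{-\nu/2}\log^{q(1-\nu)}T\big),\qquad \operatorname{Gap}_{\mathcal C}(\bar y_T)\le\mathcal O\big(T^{-(1+\nu)/2}\log^{q(1-\nu)}T\big),$$
*where $\bar y_T$ is the $\gamma_t$-weighted average of the accepted leading states up to time $T$.*

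### 3.3. Tightness

**Theorem 4** *Let $\nu\in(0,1)$. There is $c_\nu>0$ such that, for every $T\ge4$ and every constant step size $\gamma>0$, each of the following holds for EG on some unconstrained monotone VI with $\nu$-Hölder constant $1$, solution $x^*=0$ and $\|x_1\|\le1$:*

1. $r(x_T)\ge c_\nu\,T^{-\nu/2}(\log T)^{(1-\nu)/2}$;
2. $\operatorname{Gap}_{\mathcal C}(x_T)\ge c_\nu\,T^{-\nu/2}$, *where $\mathcal C$ is the unit ball.*

*The second statement also holds for $\nu=0$.*

The dimension of these instances is $\mathcal O(T)$. Together, Theorems 2 and 4 determine the rate of unconstrained EG on this class:

$$\inf_{\gamma>0}\ \sup_{\text{instances}}\ r(x_T)=\Theta\big(T^{-\nu/2}(\log T)^{(1-\nu)/2}\big).$$

The upper bounds are proved in three steps. First, any two steps of the trajectory satisfy an approximate form of firm nonexpansiveness. Second, we consider the largest average speed over windows of $h$ steps. Near a window that attains this maximum, the trajectory can hardly turn, so doubling $h$ reduces the maximum only slightly. Third, after at most $\log_2T$ doublings the window reaches back to the start, where the speed is controlled by the initial residual. The details are in Appendices C and D.

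The lower bound, in Appendix B, shows that a loss can occur at every one of these scales.

## 4. Conclusions

The last iterates of EG and OGDA converge at a polynomial rate under any amount of Hölder continuity, and one step size rule adapts to all such classes. Three questions remain.

- With constraints, the upper and lower bounds differ by a factor $(\log T)^{(1-\nu)/2}$.
- Our lower bound covers EG with constant step sizes, and does not exclude gains from other schedules.
- It would be useful to have an adaptive rule for OGDA that keeps a single evaluation per iteration.

We have not tried to optimize the absolute constants, which are large.

## Appendix A. Further Related Work

Reducing the step size when a local Lipschitz test fails goes back to Khobotov [13], and [21] tests the same two non-trivial pairs that we test for EG. Adding a tolerance to such a test is the device behind universal methods [17, 22]. Recent adaptive variants of EG beyond the Lipschitz setting include [6, 23].

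In Proposition 6, part (a) adapts the one-step inequality of [5], and part (b) is the standard regret inequality. Keeping the negative term in $\|x_{t+1}-y_t\|^2$ in part (a) is central to [2], and it is essential here as well. Inequality (5) expresses the view of EG as an inexact proximal method [15].

Reich and Shafrir [19] proved that, along an orbit of a firmly nonexpansive map, the limiting average speed over $h$ steps does not depend on $h$. Lemma 8 is a finite-time counterpart that tolerates errors.

A logarithmic last-iterate loss is known for function values of the subgradient method [12, 20]. Here there is no objective function, and the loss comes from rotations at many frequencies. Smoothed maxima of affine functions, which we use to excite these rotations, are a standard tool for lower bounds [11].

## Appendix B. On the Lower Bounds

We identify $\mathbb R^2$ with $\mathbb C$.

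**A bounded rotation.** The map

$$z\mapsto z\big/\big(\sqrt{(|z|^2/4-1)_+}-i\big)$$

is the inverse of the monotone operator $w\mapsto-iw+\mathcal N_{\{|w|\le2\}}(w)$. It is therefore monotone and bounded by $2$, and it equals $iz$ for $|z|\le2$. Convolve it with a smooth radial probability density supported in the unit disc. The result $\mathcal J$ is monotone, bounded and Lipschitz, and

$$\mathcal J(z)=iz\quad\text{for }|z|\le1 .$$

In particular, $\mathcal J$ is $\nu$-Hölder with an absolute constant for every $\nu\in[0,1]$.

One EG step of unit size on the operator $z\mapsto i\theta z$ multiplies $z$ by $\mu(\theta)=1-\theta^2-i\theta$. For $0<\theta\le1$ we have $1-\theta^2\le|\mu(\theta)|\le1$.

**Forcing the rotations.** Fix $\theta_1,\dots,\theta_K\in(0,1/2]$ and vectors $b_1,\dots,b_T\in\mathbb C^K$. We require each $b_t$ to be supported on a single coordinate $k$, with modulus at most $\theta_k/16$. Then $|\langle b_t,z\rangle|\le1/16$ on the set

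$$Z=\{z\in\mathbb C^K:\ |z_k|\le1/\theta_k\text{ for all }k\}.$$

For $(z,\xi)\in\mathbb C^K\times\mathbb R^{T+1}$, let $F(z,\xi)$ be the maximum of the affine functions

$$0,\qquad \phi_t=\xi_t+\tfrac12\xi_{t+1},\qquad \psi_t=\xi_t-\xi_{t+1}-\tfrac14-\langle b_t,z\rangle\qquad(1\le t\le T).$$

All their gradients have norm at most $2$. Write $e_t$ for the standard basis of $\mathbb R^{T+1}$, and let $z\in Z$.

- At $(z,e_t)$ we have $\phi_t=1$, and every other piece is at most $13/16$.
- At $(z,-\frac12e_{t+1})$ we have $\psi_t\ge3/16$, and every other piece is at most $0$.

Let $f(x)=\min_p\{F(p)+32\|x-p\|^2\}$. By standard properties of Moreau envelopes [4], $f$ is convex, $\nabla f$ is $64$-Lipschitz, and $\nabla f(x)=v$ if and only if $v\in\partial F(x-v/64)$. In particular, $\|\nabla f\|\le2$ and $\nabla f(0)=0$. A shift of length at most $1/32$ changes the difference of two pieces by at most $1/8<3/16$. Therefore, for $z\in Z$,

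$$\nabla f(z,e_t)=\big(0,\ e_t+\tfrac12e_{t+1}\big),\qquad \nabla f\big(z,-\tfrac12e_{t+1}\big)=\big(-b_t,\ e_t-e_{t+1}\big).$$

Define

$$\mathcal G(z,\xi)=\big((\mathcal J(\theta_kz_k))_{k\le K},\ 0\big)+\nabla f(z,\xi).$$

This operator is monotone and vanishes at $0$. It is $\nu$-Hölder with constant $C(1+\sum_k\theta_k^{2\nu})^{1/2}$.

Run EG on $\mathcal G$ with unit step size from $(z^{(1)},e_1)$. As long as $|z^{(t)}_k|\le1/(2\theta_k)$ for all $k$, the base state $(z^{(t)},e_t)$ has leading state $\big(((1-i\theta_k)z_k^{(t)})_k,-\frac12e_{t+1}\big)$, whose first component lies in $Z$. The next base state is then $(z^{(t+1)},e_{t+1})$, where

$$z_k^{(t+1)}=\mu(\theta_k)\,z_k^{(t)}+b_{t,k}. \tag{4}$$

Thus a fixed monotone operator applies the prescribed time-dependent forces $b_t$.

**Proof of Theorem 4.** It suffices to construct instances with Hölder constant at most $C_\nu$. Indeed, dividing the operator by $C_\nu$ and multiplying the step size by $C_\nu$ leaves the iterates unchanged. Put $\ell=\gamma^{1/(1-\nu)}$, so that $\ell/\gamma=\ell^\nu$. We use four instances.

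*(i) A slow rotation, for any $\ell$.* Let $\mathcal A=\alpha\mathcal J$ with $\alpha=\min\{1,1/(2\gamma\sqrt T)\}$, and let $|x_1|=1/2$. All states stay in the unit disc, and $|x_T|\ge\frac12(1-\frac1{4T})^T\ge\frac38$. Hence

$$r(x_T)=\operatorname{Gap}_{\mathcal C}(x_T)=\alpha|x_T|\ge\tfrac3{16}\min\{1,\ \ell^{\nu-1}T^{-1/2}\}.$$

*(ii) A stall, for $\ell\ge1/2$.* On $\mathbb R$, let $\mathcal A(x)=\min\{2x_+,1\}$ and $x_1=1/2$. Since $\gamma\ge1/2$, we have $y_1\le0$ and $\mathcal A(y_1)=0$. So $x_t=1/2$ for all $t$, which gives $r(x_T)=1$ and $\operatorname{Gap}_{\mathcal C}(x_T)\ge1/8$.

In the remaining two instances $\ell\le1/2$ and $\mathcal A(x)=\ell^\nu\mathcal G(x/\ell)$. This operator has the same Hölder constant as $\mathcal G$. Its EG iterates with step size $\gamma$ are $x_t=\ell\,(z^{(t)},e_t)$.

*(iii) A cascade of rotations, for $\nu>0$.* Let $K=\lfloor\log_4T\rfloor$, $\theta_k=2^{-k}$ and $z^{(1)}=0$. The Hölder constant is at most $C_\nu$. For $1\le k\le K$ and $4^{k-1}\le T-t<4^k$, set

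$$b_{t,k}=\frac{\theta_k}{16}\left(\frac{|\mu(\theta_k)|}{\mu(\theta_k)}\right)^{T-1-t},$$

and set all other forces to zero. Coordinate $k$ is forced $\frac34\theta_k^{-2}$ times, so $|z_k^{(t)}|\le3/(64\theta_k)$ throughout and (4) applies. The forces arrive in phase at time $T$, whence

$$\theta_k|z_k^{(T)}|\ge\tfrac3{64}(1-\theta_k^2)^{\theta_k^{-2}}\ge\tfrac3{256}.$$

It follows that $r(x_T)\ge\frac3{256}\ell^\nu\sqrt K$.

*(iv) A sustained rotation.* Let $K=1$, $\theta_1=\ell$ and $|z^{(1)}|=1/(16\ell)$. Choose the forces recursively, with $b_t$ in the direction of $\mu(\ell)z^{(t)}$, so that (4) preserves $|z^{(t)}|$. This requires $|b_t|=(1-|\mu(\ell)|)/(16\ell)\le\ell/16$, which is allowed. The points $w=\ell(z,e_T)$ with $|z|=1/(2\ell)$ lie in $\mathcal C$, and

$$\langle\mathcal A(w),x_T-w\rangle=\ell^{1+\nu}\langle i\ell z,z^{(T)}\rangle .$$

Maximizing over the phase of $z$ gives $\operatorname{Gap}_{\mathcal C}(x_T)\ge\ell^\nu/32$.

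For statement 1, use (i) when $\ell\le(T\log T)^{-1/2}$, (ii) when $\ell\ge1/2$, and (iii) in between. For statement 2, use (i) when $\ell\le T^{-1/2}$, (ii) when $\ell\ge1/2$, and (iv) in between. ∎

In instance (iii) we have $r(x_1)\le2\ell^\nu$. The residual therefore grows by a factor of order $\sqrt{\log T}$ along the run.

**Remark 5** Consider EG with the AdaGrad step size $\gamma_t=(1+\sum_{s<t}\|\mathcal A(y_s)-\mathcal A(x_s)\|^2)^{-1/2}$ of [1]. Take $\mathcal A(x)=2x$ on $\mathbb R$ and $x_1>0$. While $\gamma_t\ge3/4$, the ratio $x_{t+1}/x_t$ lies in $[7/4,3]$, so there is a first time $\tau$ with $\gamma_\tau<3/4$. At that time $7/9<16\sum_{s<\tau}x_s^2\le\frac{256}{33}x_\tau^2$, and so $r(x_\tau)>1/2$. Since $\tau\to\infty$ as $x_1\to0$, no vanishing last-iterate bound holds uniformly over $|x_1|\le1$.

## Appendix C. Analysis

### C.1. General Inequalities

Consider iterations (2) with a common step size $\gamma$, and write $B=\gamma\mathcal A$. Set

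$$g_t=x_t-x_{t+1},\qquad p_t=x_t-y_t,\qquad \delta_t=x_{t+1}-y_t=p_t-g_t .$$

The two projections produce the normal vectors

$$m_t=p_t-B(u_t)\in\mathcal N(y_t),\qquad n_{t+1}=g_t-B(y_t)\in\mathcal N(x_{t+1}).$$

We choose $n_1\in\mathcal N(x_1)$ with $\|B(x_1)+n_1\|=\gamma r(x_1)$. Propositions 6 and 7 will use only that $n_1\in\mathcal N(x_1)$ and $u_1\in\mathcal X$, so they apply to any stretch of a run. Define

$$R_t=B(x_t)+n_t,\qquad V_t^2=\|R_t\|^2+\tfrac18\|x_t-u_t\|^2,\qquad \varepsilon_t=\langle B(u_t)-B(y_t),\delta_t\rangle,$$

and $\Phi_t(x)=\|x_t-x\|^2+\frac14\|x_t-u_t\|^2$. For both methods,

$$\gamma r(x_t)\le V_t,\qquad R_{t+1}-g_t=B(x_{t+1})-B(y_t),\qquad \|x_{t+1}-u_{t+1}\|\le\|\delta_t\| .$$

For $x\in\mathcal X$ we have $\langle n_{t+1},x_{t+1}-x\rangle\ge0$ and $\langle m_t,\delta_t\rangle\le0$. Therefore

$$\langle g_t-B(y_t),y_t-x\rangle\ \ge\ -\langle n_{t+1}-m_t,\delta_t\rangle\ =\ \|\delta_t\|^2-\varepsilon_t . \tag{5}$$

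Taking $x=y_t$ shows that $\varepsilon_t\ge\|\delta_t\|^2$. Equality holds when $\mathcal X=\mathbb R^d$, because then $\delta_t=B(u_t)-B(y_t)$.

Since $x_t=\Pi(x_t+n_t)$ and $\Pi$ is nonexpansive, $\|p_t\|\le\|R_t\|+\|B(x_t)-B(u_t)\|$. Put $\hat V_t=\max\{V_t,\ell\}$. Condition (Reg) for the first pair, and then for the second, gives

$$\|p_t\|\le2\hat V_t,\qquad \|\delta_t\|\le\|B(u_t)-B(y_t)\|\le2\hat V_t,\qquad \gamma r(y_t)\le\|B(y_t)+m_t\|\le4\hat V_t . \tag{6}$$

**Proposition 6** *If iteration $t$ is $\ell$-regular, then for all $x\in\mathcal X$:*

*(a)* $\ V_{t+1}^2\le V_t^2-\frac14\|\delta_t\|^2-\|R_t-p_t\|^2+3\ell^2$;

*(b)* $\ \Phi_{t+1}(x)\le\Phi_t(x)-2\langle B(y_t),y_t-x\rangle-\frac1{20}V_{t+1}^2+3\ell^2$.

*Moreover, any two iterations $s,t$ satisfy*

*(c)* $\ \|x_{t+1}-x_{s+1}\|^2\le\|x_t-x_s\|^2-\frac12\|g_t-g_s\|^2+4(\varepsilon_t+\varepsilon_s)$.

**Proof** (a) By the normal cone inclusions and monotonicity, the quantities

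$$-\langle n_{t+1},g_t\rangle,\qquad-\langle m_t,\delta_t\rangle,\qquad\langle n_t,p_t\rangle,\qquad\langle B(x_t)-B(x_{t+1}),g_t\rangle$$

are non-negative. Adding them gives

$$\langle R_{t+1},g_t\rangle\le\langle R_t,p_t\rangle-\langle p_t,\delta_t\rangle-\langle B(x_t)-B(u_t),\delta_t\rangle .$$

Apply $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ to the first three inner products:

$$\|R_{t+1}\|^2\le\|R_t\|^2-\|R_t-p_t\|^2-\|\delta_t\|^2+\|R_{t+1}-g_t\|^2-2\langle B(x_t)-B(u_t),\delta_t\rangle .$$

By (Reg), $\|R_{t+1}-g_t\|^2\le\frac1{16}\|\delta_t\|^2+\ell^2$. By Young's inequality and (Reg), the last term is at most $\frac12\|\delta_t\|^2+\frac18\|x_t-u_t\|^2+2\ell^2$. Adding $\frac18\|x_{t+1}-u_{t+1}\|^2\le\frac18\|\delta_t\|^2$ proves (a).

(b) Expanding the square and using (5),

$$\begin{aligned}\|x_{t+1}-x\|^2&=\|x_t-x\|^2-2\langle g_t,y_t-x\rangle-\|p_t\|^2+\|\delta_t\|^2\\&\le\|x_t-x\|^2-2\langle B(y_t),y_t-x\rangle-\|p_t\|^2-\|\delta_t\|^2+2\varepsilon_t .\end{aligned}$$

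Young's inequality and (Reg) give

$$2\varepsilon_t\le\tfrac12\|\delta_t\|^2+\tfrac14\|x_t-u_t\|^2+\tfrac14\|p_t\|^2+2\ell^2 .$$

Hence

$$\Phi_{t+1}(x)\le\Phi_t(x)-2\langle B(y_t),y_t-x\rangle-\tfrac34\|p_t\|^2-\tfrac14\|\delta_t\|^2+2\ell^2 .$$

Finally, $\|R_{t+1}\|\le\|p_t\|+\frac54\|\delta_t\|+\ell$, so $V_{t+1}^2\le3\|p_t\|^2+5\|\delta_t\|^2+3\ell^2$. This proves (b).

(c) Write $\Delta g=g_t-g_s$, and similarly $\Delta y$ and $\Delta\delta$. Then

$$\|x_{t+1}-x_{s+1}\|^2=\|x_t-x_s\|^2-\|\Delta g\|^2-2\langle\Delta g,\Delta y\rangle-2\langle\Delta g,\Delta\delta\rangle .$$

Apply (5) at time $t$ with $x=y_s$, and at time $s$ with $x=y_t$. Together with monotonicity, this gives

$$-\langle\Delta g,\Delta y\rangle\le\varepsilon_t+\varepsilon_s-\|\delta_t\|^2-\|\delta_s\|^2 .$$

Also, $-2\langle\Delta g,\Delta\delta\rangle\le\frac12\|\Delta g\|^2+4\|\delta_t\|^2+4\|\delta_s\|^2$. The claim follows from $\|\delta_t\|^2\le\varepsilon_t$ and $\|\delta_s\|^2\le\varepsilon_s$. ∎

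We now combine (a) and (c) through Lemma 8 of Appendix D.

**Proposition 7** *Let $T\ge3$ and $s\le T$. If iterations $s,\dots,T-1$ have a common step size and are $\ell$-regular, then*

$$V_T\le\tfrac32V_s+C\ell\Lambda_T .$$

**Proof** Relabel the times $s,\dots,T$ as $1,\dots,N$, and let $V=\max_{t\le N}V_t$ be attained at time $\tau$. We may assume that $V\ge\ell$. Fix the absolute constant $h_0=168^4$. If $\tau\le h_0$, Proposition 6(a) gives $V^2\le V_1^2+3h_0\ell^2$, which suffices. So assume that $\tau>h_0$.

*Step 1: the trajectory is nearly straight before time $\tau$.* Sum Proposition 6(a) over $\tau-h_0\le t<\tau$. Since $V_\tau\ge V_{\tau-h_0}$,

$$\sum_{t=\tau-h_0}^{\tau-1}\Big(\tfrac14\|\delta_t\|^2+\|R_t-p_t\|^2\Big)\le3h_0\ell^2 .$$

For these $t$ we therefore have $\|\delta_t\|\le C\ell$ and $\|g_t-R_t\|\le C\ell$. By (Reg), also $\|R_{t+1}-g_t\|\le C\ell$. Chaining at most $2h_0$ such estimates gives $\|g_t-R_\tau\|\le C\ell$. Averaging over $t$, and using $\|x_\tau-u_\tau\|\le\|\delta_{\tau-1}\|\le C\ell$, we obtain

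$$V\le\frac{\|x_\tau-x_{\tau-h_0}\|}{h_0}+C\ell . \tag{7}$$

*Step 2: a virtual first step.* Put $x_0=x_1+R_1$, $y_0=x_1$, $g_0=R_1$, $\delta_0=0$ and $\varepsilon_0=0$. Since $g_0-B(y_0)=n_1\in\mathcal N(y_0)$, the outer inequality in (5) holds for $t=0$. The proof of Proposition 6(c) uses only this inequality, monotonicity and the identities $x_{t+1}=x_t-g_t=y_t+\delta_t$. Hence (c) holds for all pairs of indices in $\{0,\dots,N-1\}$, and Lemma 8 applies to $x_0,\dots,x_N$, with $\|g_0\|\le V_1$.

*Step 3: the errors over a window.* Let $W$ be an interval of at most $2h$ indices. Summing Proposition 6(a) gives

$$\sum_{t\in W}\|\delta_t\|^2\le4V^2+24h\ell^2 .$$

If $\mathcal X=\mathbb R^d$, the left side equals $\sum_{t\in W}\varepsilon_t$. In general, (6) gives $\varepsilon_t\le2V\|\delta_t\|$, so by Cauchy–Schwarz

$$\sum_{t\in W}\varepsilon_t\le6V^2\sqrt h+14V\ell h .$$

Let $\beta=\ell^2$ if $\mathcal X=\mathbb R^d$, and $\beta=V\ell$ otherwise. In the notation of Lemma 8, both cases give $E_h\le6V^2h^{-1/2}+24\beta$. Consequently,

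$$\sum_{j\ge0:\ 2^jh_0\le N}E_{2^jh_0}\le21V^2h_0^{-1/2}+C\beta\log T .$$

*Step 4: conclusion.* By (7) and Lemma 8,

$$V\le V_1+28h_0^{-1/4}V+C\sqrt{\beta\log T}+C\ell .$$

The second term equals $V/6$. For either value of $\beta$, the third term is at most $V/6+C\ell\Lambda_T$. Thus $\frac23V\le V_1+C\ell\Lambda_T$. ∎

### C.2. Constant Step Size

By (3), every iteration with $\gamma=\ell/\omega(4\ell)$ is $\ell$-regular. Moreover, $1/\gamma\le4\omega(\ell)/\ell$.

**Proof of Proposition 1.** Regard $x_s$ as the initial point of EG, so that $V_s=\gamma r(x_s)$. Apply Proposition 7 and divide by $\gamma$. ∎

**Proof of Theorem 2.** By monotonicity, $\langle B(y_t),y_t-x^*\rangle\ge0$. Summing Proposition 6(b) with $x=x^*$ therefore gives

$$\|x_T-x^*\|^2+\tfrac1{20}\sum_{t=2}^TV_t^2\le D^2+3T\ell^2 . \tag{8}$$

So some $s\le T$ has $V_s\le C(D/\sqrt T+\ell)$. Proposition 7 then yields

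$$\hat V_T\le C\big(D/\sqrt T+\ell\Lambda_T\big).$$

The residual bounds follow from $\gamma r(x_T)\le V_T$ and (6). When $\ell=D/(\Lambda_T\sqrt T)$, inequality (8) gives $\|x_T-x^*\|\le2D$, and (6) gives $\|y_T-x_T\|\le CD$. ∎

### C.3. Adaptive Step Size

**Proof of Theorem 3.** Define $R_t$ and $V_t$ using the current step size $\gamma_t$. At a rejected iteration, set $n_{t+1}=n_t/2$. A rejection then gives

$$V_{t+1}\le\tfrac12V_t,\qquad\Phi_{t+1}(x)\le\Phi_t(x). \tag{9}$$

An accepted iteration $t$ is $\ell_t$-regular, so Proposition 6 applies to it. Note that $\sum_t\ell_t^2\le C_q\lambda^2$.

*Step 1: summability.* Sum Proposition 6(b) with $x=x^*$ over the accepted iterations, and use (9) for the others. This gives $\Phi_t(x^*)\le C_q\bar D^2$ for all $t$, and

$$\sum_{t\le T}V_t^2\le V_1^2+20D^2+60\sum_t\ell_t^2+\tfrac14\sum_{t\le T}V_t^2 .$$

Hence $\sum_tV_t^2\le C_q\bar D^2$.

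*Step 2: localization.* Step 1 did not use $\omega$. A trial leading state is queried only after the first check has passed, and a trial base state only after the second. By (6) and Step 1, every queried point therefore lies within distance $C_q\bar D$ of $x^*$. Below, $\omega$ is applied only to pairs of queried points. This proves statement 2.

*Step 3: the step size.* By (3), a rejection at a time $t<T$ implies

$$\gamma_t>\frac{\ell_t}{\omega(4\ell_t)}\ge\frac{\ell_T}{4\omega(\ell_T)} .$$

Consequently,

$$\frac1{\gamma_T}\le\max\Big\{\frac1{\gamma_1},\ \frac{8\omega(\ell_T)}{\ell_T}\Big\}. \tag{10}$$

Since $\omega(\ell_T)\le\omega(\lambda)$, the number $\log_2(\gamma_1/\gamma_T)$ of rejections before time $T$ is $\mathcal O(\log T)$.

*Step 4: the last iterate.* Fix $s\le T$, and let $a=C\ell_s\Lambda_T$ be the error term of Proposition 7. The rejections split the iterations $s,\dots,T-1$ into possibly empty runs of accepted iterations. Each run has a common step size and is $\ell_s$-regular.

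A run turns a bound $v$ on $V_t$ into the bound $\frac32v+a$. By (9), a run followed by a rejection turns it into $\frac34v+\frac12a$. So the last run starts from a value at most $V_s+2a$, and

$$V_T\le\tfrac32V_s+4a .$$

Choose $s\in[T/2,T]$ to minimize $V_s$. Then

$$\sqrt T\,\hat V_T\le C\Big(\sum_{t\ge T/2}V_t^2\Big)^{1/2}+C_q\lambda\,\frac{\Lambda_T}{\log^qT}.$$

By Step 1 and the choice of $q$, the right side is at most $C_q\bar D$ and tends to zero. Statement 1 now follows from $\gamma_Tr(x_T)\le V_T$, (6) and (10).

*Step 5: Hölder operators.* In this case $\omega(\ell_T)/\ell_T=\mathcal O(T^{(1-\nu)/2}\log^{q(1-\nu)}T)$, which gives the stated residual rate.

For the average, Proposition 6(b), (9) and monotonicity give, for every $x\in\mathcal C$,

$$2\sum_{t\le T\text{ accepted}}\gamma_t\langle\mathcal A(x),y_t-x\rangle\le\|x_1-x\|^2+C_q\lambda^2 .$$

The weights sum to at least $(T-\mathcal O(\log T))\gamma_T$, so (10) gives the gap bound.

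Finally, for every solution $\hat x$ we have $\Phi_{t+1}(\hat x)\le\Phi_t(\hat x)+3\ell_t^2$. Thus $\Phi_t(\hat x)$ converges, and so does $\|x_t-\hat x\|$, because $\|x_t-u_t\|\le\sqrt8\,V_t\to0$. The sequence $x_t$ is bounded, and

$$\langle\mathcal A(x_t),x_t-x\rangle\le r(x_t)\|x_t-x\|\to0\qquad\text{for all }x\in\mathcal X .$$

By continuity, any cluster point is a solution. Taking it as $\hat x$ shows that the whole sequence converges. ∎

## Appendix D. Auxiliary Lemma

The following maximum principle concerns an arbitrary sequence of vectors.

**Lemma 8** *Let $x_0,\dots,x_N$ be points of a Euclidean space, and let $g_t=x_t-x_{t+1}$. Let $\varepsilon_0=0$ and $\varepsilon_1,\dots,\varepsilon_{N-1}\ge0$. Assume that, for all $0\le s,t<N$,*

$$\|x_{t+1}-x_{s+1}\|^2\le\|x_t-x_s\|^2-\tfrac12\|g_t-g_s\|^2+4(\varepsilon_t+\varepsilon_s). \tag{11}$$

*For $1\le h\le N$, define*

$$M_h=\max_{0\le t\le N-h}\frac{\|x_{t+h}-x_t\|^2}{h^2},\qquad E_h=\frac1h\max_W\sum_{t\in W}\varepsilon_t,$$

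*where $W$ ranges over the intervals of at most $2h$ indices in $\{0,\dots,N-1\}$. Then*

$$\sqrt{M_h}\le\|g_0\|+6\Big(\sum_{j\ge0:\ 2^jh\le N}E_{2^jh}\Big)^{1/2}.$$

**Proof** Let $v_t=(x_{t+h}-x_t)/h$, so that $v_{t+1}-v_t=(g_t-g_{t+h})/h$. Applying (11) to the indices $t$ and $t+h$ gives, for $0\le t<N-h$,

$$\|v_{t+1}\|^2-\|v_t\|^2+\tfrac12\|v_{t+1}-v_t\|^2\le\frac4{h^2}(\varepsilon_t+\varepsilon_{t+h}). \tag{12}$$

Choose $\tau$ with $\|v_\tau\|^2=M_h$. There are two cases.

*Case 1: $\tau\ge h$.* Then $2h\le N$. Put $a=\|v_\tau\|^2-\|v_{\tau-h}\|^2$ and $b=\|v_\tau-v_{\tau-h}\|^2$. Maximality of $\tau$ gives $a\ge0$. Summing (12) over $\tau-h\le t<\tau$ and applying Cauchy–Schwarz,

$$a+\frac b{2h}\le\frac{4E_h}h .$$

The vector $(v_{\tau-h}+v_\tau)/2$ equals $(x_{\tau+h}-x_{\tau-h})/(2h)$. By the parallelogram law, its squared norm is $M_h-a/2-b/4$. Since $a\ge0$,

$$M_h-M_{2h}\le\frac a2+\frac b4\le\frac h2\Big(a+\frac b{2h}\Big)\le2E_h . \tag{13}$$

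*Case 2: $\tau<h$.* Summing (12) over $0\le t<\tau$ gives $M_h\le\|v_0\|^2+4E_h/h$. To bound $v_0$, apply (11) with $s=0$:

$$\|x_{t+1}-x_0\|\le\|g_0\|+\|x_{t+1}-x_1\|\le\|g_0\|+\big(\|x_t-x_0\|^2+4\varepsilon_t\big)^{1/2}.$$

By induction, using the triangle inequality in $\mathbb R^2$,

$$\|x_h-x_0\|\le h\|g_0\|+2\Big(\sum_{t<h}\varepsilon_t\Big)^{1/2}.$$

Hence $\|v_0\|\le\|g_0\|+2\sqrt{E_h/h}$, and

$$\sqrt{M_h}\le\|g_0\|+4\sqrt{E_h}. \tag{14}$$

Apply this dichotomy to $h,2h,4h,\dots$ in turn. Case 1 requires the doubled lag to be at most $N$, so Case 2 first occurs at some lag $2^Jh\le N$. Adding (13) over the earlier lags and using (14) at the last one,

$$\sqrt{M_h}\le\|g_0\|+4\sqrt{E_{2^Jh}}+\Big(2\sum_{j<J}E_{2^jh}\Big)^{1/2}.$$

Since $4+\sqrt2\le6$, the lemma follows. ∎
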